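# A Short Proof of the Approximation Guarantee for Heterogeneous Wireless Charger Placement with Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract**—The HIPO problem asks for positions and orientations of $N_s$ heterogeneous directional chargers that maximize the charging utility of $N_o$ devices among obstacles. For $N_h$ open polygonal obstacles with at most $c$ edges each and fixed hardware constants, Wang et al. gave a $(\frac12-\epsilon)$-approximation algorithm with time complexity $O(N_sN_o^4\epsilon^{-2}N_h^2c^2)$. We give a short proof of the same guarantee, using a simpler set of candidate strategies. First, we turn a charger until a device lies on its clockwise boundary, so that its position determines its orientation. Next, we take the lowest position that is almost as good for every device. This position belongs to an explicit finite set defined by lines and circles. Finally, we select greedily. The time bound holds in the real-RAM model and includes constructing and evaluating the candidates.

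**Index Terms**—Charger placement, Heterogeneity, Obstacles, Approximation algorithms.

## 1 INTRODUCTION

A directional wireless charger powers a device only if the two face each other, are at a suitable distance, and have a clear line of sight. Wang et al. [1] modeled these requirements in the problem of practical Heterogeneous wireless charger Placement with Obstacles (HIPO). Their main result [1, Theorem 4.2] is that, for polygonal obstacles and fixed hardware constants, HIPO can be approximated within $\frac12-\epsilon$ in time $O(N_sN_o^4\epsilon^{-2}N_h^2c^2)$.

The main challenge is to replace the continuum of *strategies*, that is, pairs of a position and an orientation, by a small finite set. The proof in [1] cuts the plane into areas and treats each area separately. It projects a charger to the boundary of its area, rotates it, slides it along that boundary, and examines five ways in which this motion can end.

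We address the challenge by removing the orientation first. Once one device, the *anchor*, is held on the clockwise boundary of the charger, a strategy is just a point of the plane. Every constraint on that point is described by lines and circles. The charging angle contributes only $O(N_o)$ of these curves, because it involves only pairs of devices that contain the anchor. A single extremal choice then replaces the projection, the sliding and the case analysis, and no areas are ever constructed around the devices.

In this paper, we prove the ratio and the time bound of [1] for the resulting algorithm. It keeps the distance rings and the greedy selection of [1] and replaces its candidate extraction. The approximation ratio is proved from scratch. The time bound uses two textbook routines: polygon triangulation and the construction of a line arrangement.

## 2 RELATED WORK

**Wireless charger placement.** Dai et al. [2] approached directional charger placement through distance discretization, dominating coverage sets and greedy selection. Wang et al. [1] extended this approach to sector rings, obstacles and heterogeneous hardware. Theirs is the closest work, and we know of no simpler published proof of its guarantee. We take from it the geometrically spaced rings, the shadow boundaries, the rotation of a charger at a fixed point, and the lines and circles through two devices.

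**Geometric placement.** Saeed et al. [3] discretize camera placement by subdividing the plane according to range, pose, occlusion and inscribed-angle constraints. Holding an input point on the boundary of a moving shape to remove one degree of freedom is a classical idea. It was used for discs by Chazelle and Lee [4] and for rotating convex polygons by Dickerson and Scharstein [5]. Passing to the lowest point of a feasible set is also standard. Our contribution is to show that these two ideas together suffice for HIPO within the time bound of [1].

**Greedy selection.** Our selection rule is the locally greedy algorithm of Fisher, Nemhauser and Wolsey [6]. We include its short analysis for completeness.

## 3 PROBLEM FORMULATION

### 3.1 Network Model and Charging Model with Obstacles

We use the model of [1]. The plane contains devices $o_1,\dots,o_{N_o}$ and $N_h$ obstacles, each the interior of a simple polygon with at most $c$ edges. Neither a device nor a charger may lie in an obstacle. A point $s$ *sees* $o_j$ if the closed segment $[s,o_j]$ meets no obstacle. We number the chargers $t=1,\dots,N_s$ and let each have its own parameters, which covers any division into types. Table 1 lists the notation.

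**TABLE 1: Notations**

| Symbol | Meaning |
|---|---|
| $\phi_o^j,\ \alpha_o^j$ | Orientation and receiving angle of device $j$ |
| $\alpha_s^t$ | Charging angle of charger $t$ |
| $d_{min}^t,\ d_{max}^t$ | Range of charger $t$, with $0\le d_{min}^t\le d_{max}^t$ and $d_{max}^t>0$ |
| $a_{tj},\ b_{tj}$ | Positive constants for charger $t$ and device $j$ |
| $P_{th}^j$ | Positive power threshold of device $j$ |
| $E$ | $N_hc$, or $1$ if there are no obstacles |

Let $W(s,\phi,\alpha)$ be the closed wedge with apex $s$, axis direction $\phi$ and opening angle $\alpha\in(0,2\pi]$. With strategy $\sigma=\langle s,\phi\rangle$, charger $t$ gives device $j$ the power

$$P_{tj}(\sigma)=\frac{a_{tj}}{(\|s-o_j\|+b_{tj})^2}$$

if the following four conditions hold, and zero power otherwise.

- **(C1)** $d_{min}^t\le\|s-o_j\|\le d_{max}^t$.
- **(C2)** $s\in W(o_j,\phi_o^j,\alpha_o^j)$.
- **(C3)** $s$ sees $o_j$.
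- **(C4)** $o_j\in W(s,\phi,\alpha_s^t)$.

We write $P_t(\sigma)$ for the vector of these $N_o$ powers and compare vectors coordinatewise.

### 3.2 Charging Utility Model

Powers from different chargers add up. The utility of a total power vector $x\ge0$ is

$$F(x)=\frac1{N_o}\sum_{j=1}^{N_o}\min\{1,\ x_j/P_{th}^j\}.$$

Each summand is a nondecreasing concave function of one coordinate and vanishes at zero. Hence $F$ is nondecreasing, $F(0)=0$, and

$$F(\lambda x)\ge\lambda F(x)\qquad(0\le\lambda\le1),\tag{1}$$

$$F(x'+y)-F(x')\le F(x+y)-F(x)\qquad(0\le x\le x',\ y\ge0).\tag{2}$$

### 3.3 Problem Formulation

HIPO asks for strategies $\sigma_1,\dots,\sigma_{N_s}$, positioned outside the obstacles, that maximize $F\big(\sum_tP_t(\sigma_t)\big)$. As in problem P1 of [1], the strategies need not be distinct.

We measure time on a real RAM with square roots, with the sines and cosines of the input angles and half-angles available. As in [1], the hardware constants are fixed. The only dependence on them is through an upper bound on the ratios $(d_{max}^t+b_{tj})/(d_{min}^t+b_{tj})$.

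## 4 SOLUTION

Fix $0<\epsilon<\frac12$. We first make the problem for one charger planar, then extract its candidate strategies, and finally select one candidate per charger. In Sections 4.1 and 4.2 the charger is fixed, so we drop the index $t$ and write $\alpha$ for its charging angle.

### 4.1 Area Discretization with an Anchor

**Definition 4.1. Anchored strategy:** A strategy $\langle s,\phi\rangle$ is *anchored at $i$* if $o_i$ lies on its clockwise boundary, the closed ray from $s$ in direction $\phi-\alpha/2$. For $s\ne o_i$, exactly one strategy at $s$ is anchored at $i$, and we call it $\sigma_i(s)$. For $s=o_i$ every orientation is anchored at $i$, and we fix one to define $\sigma_i(s)$.

**Lemma 4.1.** *For every strategy $\sigma$ with position $s$, there is an $i$ such that $P(\sigma_i(s))\ge P(\sigma)$.*

*Proof:* Only (C4) depends on the orientation, and devices located at $s$ always satisfy it. If the wedge contains no other device, any $i$ works. Otherwise, turn the wedge counterclockwise until one of the other devices that it contains first lies on its clockwise boundary. No device has left the wedge. □

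We divide the distances from $o_j$ by the radii

$$r_{j,k}=\min\{d_{max},\ (1+\epsilon)^k(d_{min}+b_j)-b_j\},\qquad k=0,\dots,K_j,$$

where $K_j$ is the first positive index with $r_{j,K_j}=d_{max}$. Then $K_j=O(\epsilon^{-1})$, $r_{j,0}=d_{min}$, and

$$r_{j,k}+b_j\le(1+\epsilon)(r_{j,k-1}+b_j).\tag{3}$$

Given a set of lines and circles, the *signs* of a point record, for each curve, whether the point is on it and, if not, on which side it lies.

**Lemma 4.2.** *For each $i$, there is a set $\mathcal C_i$ of $O(N_oE)$ lines and $O(N_o\epsilon^{-1})$ circles with the following property. For $s\neq o_i$, the signs of $s$ determine which of (C1)–(C4) hold for $\sigma_i(s)$ and each device $j$, and which of the inequalities $\|s-o_j\|\le r_{j,k}$ with $k\ge1$ hold.*

*Proof:* We list the curves contributed by device $j$.

For (C1) and the inequalities, take the circles about $o_j$ with the positive radii $r_{j,k}$. For (C2), take the lines supporting the two boundary rays of the receiving wedge.

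For (C3), triangulate the obstacles. Their union then consists of $O(E)$ open triangles and open diagonals, each described by $O(1)$ linear inequalities. Such a piece $T$ does not contain $o_j$, so it meets $[s,o_j]$ exactly when

$$o_j+(s-o_j)/\lambda\in T\quad\text{for some }\lambda\ge1.$$

After multiplication by $\lambda$, these inequalities are linear in $(s,\lambda)$. Eliminate $\lambda$ by comparing each of its lower bounds with each of its upper bounds. This shows that the set of such $s$, the *shadow* of $T$ from $o_j$, is an intersection of $O(1)$ open or closed half-planes. Take their boundary lines.

Condition (C4) always holds if $o_j=o_i$. Otherwise put $u=o_i-s$ and $v=o_j-s$, let $\theta\in[0,2\pi)$ be the counterclockwise angle from $u$ to $v$ (zero if $v=0$), and define

$$A(s)=\det(u,v)=\|u\|\|v\|\sin\theta,$$

$$B(s)=(u\cdot v)\sin\alpha-\det(u,v)\cos\alpha=\|u\|\|v\|\sin(\alpha-\theta).$$

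Condition (C4) says that $\theta\le\alpha$. For $\alpha\le\pi$ this means that both $A$ and $B$ are nonnegative, and for $\alpha>\pi$ that at least one of them is. The function $A$ is affine, and its zero set is the line through $o_i$ and $o_j$. If $\sin\alpha=0$, then $B=\pm A$. Otherwise $B$ is $\|s\|^2\sin\alpha$ plus an affine function, so its zero set is a circle through $o_i$ and $o_j$. Take this line and this circle. □

### 4.2 Candidate Strategy Extraction

**Definition 4.2. Candidate strategies:** Let $Z_i$ consist of all device positions, all points common to two distinct curves of $\mathcal C_i$, and the lowest point of each circle of $\mathcal C_i$. The candidate set is

$$\Gamma=\{\sigma_i(z):\ 1\le i\le N_o,\ z\in Z_i,\ z\text{ sees some device}\}.$$

The set $\Gamma$ is nonempty because every device sees itself. A point that sees a device lies in no obstacle, so every candidate is feasible. Two distinct curves share at most two points, so

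$$|\Gamma|=O\big(N_o^3(E+\epsilon^{-1})^2\big).\tag{4}$$

**Theorem 4.1.** *For every strategy $\sigma$, there is a candidate $\sigma'\in\Gamma$ with $P(\sigma')\ge(1-2\epsilon)P(\sigma)$.*

*Proof:* By Lemma 4.1, we may assume that $\sigma=\sigma_i(s_0)$. Let $J$ be the set of devices to which it gives positive power. If $J$ is empty, any candidate works. Otherwise, for each $j\in J$ choose $k\ge1$ with $r_{j,k-1}\le\|s_0-o_j\|\le r_{j,k}$, and put $\rho_j=r_{j,k}$.

Call a strategy with position $s$ *good* if, for every $j\in J$, it satisfies (C1)–(C4) and $\|s-o_j\|\le\rho_j$. By (3), a good strategy gives every device at least $(1+\epsilon)^{-2}\ge1-2\epsilon$ times the power that $\sigma$ gives it. So it suffices to find a good candidate.

The good strategies anchored at $i$ include $\sigma$ and form a compact subset of $\mathbb R^2\times S^1$. Indeed, their positions are bounded and all the defining conditions are closed, (C3) because the obstacles are open. Choose one whose position $z$ is lowest and, subject to that, leftmost.

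We claim that $z\in Z_i$. If not, then $z\ne o_i$, $z$ lies on at most one curve of $\mathcal C_i$, and $z$ is not the lowest point of a circle of $\mathcal C_i$. We can therefore move $z$ slightly, along its curve if it has one, to a point $z'\neq o_i$ that is lower, or equally low and further left. A small enough move changes no sign. By Lemma 4.2, $\sigma_i(z')$ is good, contrary to the choice of $z$.

If $z\ne o_i$, the chosen strategy is $\sigma_i(z)\in\Gamma$. If $z=o_i$, Lemma 4.1 turns it into a good strategy $\sigma_{i'}(z)$. This is a candidate because $Z_{i'}$ contains all device positions. □

### 4.3 Strategy Selection

Write $\Gamma_t$ for the candidate set of charger $t$.

> **Algorithm 1: Anchored Greedy Placement**
>
> **Input:** Devices, obstacles, charger parameters, and $\epsilon$
>
> **Output:** Strategies $\hat\sigma_1,\dots,\hat\sigma_{N_s}$
>
> 1. Set $x^0=0$.
> 2. **for** $t=1,\dots,N_s$ **do**
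> 3. &emsp;Construct $\Gamma_t$.
> 4. &emsp;Choose $\hat\sigma_t\in\Gamma_t$ that maximizes $F(x^{t-1}+P_t(\hat\sigma_t))$.
> 5. &emsp;Set $x^t=x^{t-1}+P_t(\hat\sigma_t)$.

For the time bound we use two standard facts.

- A simple polygon with $c$ edges can be triangulated in $O(c^2)$ time [8, Ch. 3].
- The arrangement of any $L$ lines can be constructed in $O(L^2)$ time [7], [8, Ch. 8]. It lists the distinct crossing points on each line in order, and gives the rank in this list of the crossing with each other nonparallel line.

**Theorem 4.2.** *In the model of Section 3, with open polygonal obstacles and fixed hardware constants, Algorithm 1 achieves the approximation ratio $\frac12-\epsilon$ for HIPO and runs in time $O(N_sN_o^4\epsilon^{-2}E^2)$. When there are obstacles, this bound is $O(N_sN_o^4\epsilon^{-2}N_h^2c^2)$.*

*Proof:* *Approximation ratio.* Let $\sigma_1,\dots,\sigma_{N_s}$ be any placement and put $x=x^{N_s}$. By Theorem 4.1, each $\Gamma_t$ contains a candidate whose power vector $y^t$ satisfies $y^t\ge(1-2\epsilon)P_t(\sigma_t)$. Then

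$$
\begin{aligned}
(1-2\epsilon)\,F\Big(\sum_tP_t(\sigma_t)\Big)
&\le F\Big(x+\sum_ty^t\Big)\\
&\le F(x)+\sum_t\big[F(x^{t-1}+y^t)-F(x^{t-1})\big]\\
&\le F(x)+\sum_t\big[F(x^t)-F(x^{t-1})\big]=2F(x).
\end{aligned}
$$

The first inequality uses (1) and monotonicity. The second adds the vectors $y^t$ one at a time and applies (2) with $x^{t-1}\le x$. The third is the greedy choice. Dividing by $2$ gives the ratio.

*Time complexity.* There are $N_sN_o$ pairs of a charger and an anchor, so it suffices to spend $O(N_o^3\epsilon^{-2}E^2)$ time on each. Let $\mathcal C_i$ have $L=O(N_oE)$ lines and $M=O(N_o\epsilon^{-1})$ circles. Constructing the curves, removing duplicates and listing $Z_i$ takes $O(N_o^2(E+\epsilon^{-1})^2)$ time. Once we know which devices a point sees, its candidate is evaluated in $O(N_o)$ time, which is within the budget. It remains to decide visibility.

The points of $Z_i$ that lie on a circle or at a device number $O(M(L+M))=O(N_o^2\epsilon^{-2}E)$. We test each against all $O(N_oE)$ shadows, in $O(N_o^3\epsilon^{-2}E^2)$ time overall.

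The remaining points are crossings of two lines, and we construct the arrangement of the $L$ lines. Fix one of these lines and a device $j$. Each of the $O(E)$ shadows from $o_j$ is an intersection of $O(1)$ half-planes bounded by lines of the arrangement. It therefore covers a block of consecutive crossing points on the fixed line, and the ranks give the ends of this block in $O(1)$ time. One scan along the line, with a counter of the blocks covering the current point, finds the crossing points that see $o_j$ in $O(L)$ time. Over all lines and devices this costs $O(N_oL^2)=O(N_o^3E^2)$. □

## 5 DISCUSSION

### 5.1 Comparison with the Original Proof

The geometric argument consists of one rotation (Lemma 4.1), a list of curves (Lemma 4.2), and the choice of a lowest point (Theorem 4.1). It needs no projection, no motion along area boundaries and no filtering of dominated sets. The greedy step uses the true powers, so there is no rounded objective to analyze. No general position assumption is needed, and the proof covers overlapping obstacles, $d_{min}=0$ and charging angles above $\pi$.

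The time bound in [1] is the number of greedy rounds multiplied by $O(N_o^4\epsilon^{-2}N_h^2c^2)$ candidates. By (4), our candidate bound is smaller by a factor of at least $N_o$. This saving pays for evaluating the candidates. The arrangement algorithm serves only to remove a logarithmic factor, and it can be replaced by sorting at that cost.

### 5.2 Scope

Theorem 4.2 establishes the guarantee of [1] with the candidate set of Definition 4.2. We do not analyze the particular extraction procedure of [1]. The obstacles must be polygons, as the time bound of [1] also requires. They are open, so a line of sight may touch an obstacle's boundary. This agrees with [1], whose algorithm places chargers on the boundaries of obstacles and their shadows.

## 6 CONCLUSION

We have reproved the $\frac12-\epsilon$ guarantee and the time bound for HIPO with polygonal obstacles and fixed hardware constants. Anchoring a charger at a device makes its placement a planar problem. The lowest good position then lies in an explicit finite set, and greedy selection completes the proof.
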